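# Bartlett Correction of Smoothed Empirical Likelihood for Regression Quantiles with Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed empirical likelihood is known to be Bartlett-correctable for a quantile, and for the whole coefficient vector of a quantile regression. We treat one coefficient, or any subvector, with the others profiled out. The model is linear and identified, with bounded nuisance regressors and instruments. The error density is positive and has $r-1\ge1$ bounded derivatives near the quantile. The kernel is a suitable smooth kernel of order $r$, and the bandwidth $h$ keeps $nh^{2r}$ bounded. For $h\ge n^{-2/3+\delta}$ we show that profiling adds a term of order $(nh)^{-1}$ to the coverage probability. An explicit empirical scale factor removes this term. The remaining error is $O(n^{-1})$ when $h$ lies between orders $n^{-1/2}$ and $n^{-1/r}$, so a second-order kernel suffices. If $h\ge n^{-1/2+\delta}$, finitely many corrections to the critical value give error $O(n^{-s})$ whenever $n^{s+1}h^{2r}$ is bounded. In particular, $r=4$ gives $O(n^{-2})$.

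*Key words and phrases.* Bartlett correction, coverage error, empirical likelihood, Kac–Rice formula, nuisance parameter, quantile regression.

## 1. Introduction

The empirical likelihood of Owen (1988) admits Bartlett correction when the parameter is a smooth function of means [DiCiccio, Hall and Romano (1991)]. The same holds for smooth estimating equations with profiled nuisance parameters [Chen and Cui (2006)]. Chen and Hall (1993) carried the theory to a discontinuous estimating function. They smoothed the indicator that defines a quantile, and obtained coverage error $O(n^{-1})$ before correction and $O(n^{-2})$ after it. Whang (2006) extended their results to the whole coefficient vector of a quantile regression.

In both of those quantile problems the estimating function is evaluated only at the true parameter. Most applications concern a single coefficient, such as the effect of a treatment on a median. The likelihood must then be maximised over the other coefficients, and it becomes sensitive to the roughness of the estimating function.

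This paper gives the higher-order theory for that case, allowing heteroscedastic errors and instrumental variables. Under the boundedness, smoothness, identification and kernel conditions of Section 3, we prove three things.

1. For bandwidths $h\ge n^{-2/3+\delta}$, profiling produces over-coverage of order $(nh)^{-1}$. The error $O(n^{-1})$ of the one-sample theory is therefore lost.
2. That term is an error of scale, and a closed-form factor removes it. With a nonnegative kernel, one bounded derivative of the density and $h\asymp n^{-1/2}$, the corrected error is $O(n^{-1})$.
3. With $r-1$ derivatives and a kernel of order $r$, further corrections give error $O(n^{-s})$ for any $s<r-1$. For $s=2$ the upper limit on $h$ is exactly the one found by Chen and Hall.

None of the procedures uses randomisation, resampling or sample splitting.

Section 2 defines the statistic. Section 3 treats its chi-squared approximation, and Section 4 the corrections. Proofs are in Section 5, with one calculation left to the Appendix.

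The published rates that we know for a single coefficient, or for a difference of quantiles, are all slower than $n^{-1}$. Studentising with a density estimate gives about $n^{-2/3}$; see Hall and Sheather (1988) and, for regression, Portnoy (2012). Fractional order statistics are very accurate for one quantile [Goldman and Kaplan (2017)], but the bound for a difference is $O(n^{-2/3}\log n)$ [Goldman and Kaplan (2018)]. Horowitz (1998) bootstrapped a smoothed estimator and obtained exponents that approach one from below as smoothness increases. Smoothed profile likelihood itself is not new. It was used by Zhou and Jing (2003) for differences of quantiles, and by Claeskens, Jing, Peng and Zhou (2003) for ROC curves.

The usual method of proof expands the statistic about the true nuisance parameter. The $j$th Taylor term of the normalised estimating function has random part of order $(nh)^{-1/2}(n^{1/2}h)^{1-j}$. These terms do not decrease when $h=O(n^{-1/2})$, which is the range that a second-order kernel requires. We integrate instead over the position of the minimum, using the Kac–Rice formula. Second derivatives then occur only inside a determinant. Each observation contributes a matrix of rank one to it, so the largest moments cancel.

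The Kac–Rice formula was applied to minimum contrast estimators by Skovgaard (1990) and Jensen and Wood (1998). A related cancellation is familiar for Gaussian fields [Adler and Taylor (2007)]. Our form of Cramér's condition follows Hall (1991), and successive correction of a critical value follows Hall (1983).

## 2. Smoothed empirical likelihood for regression quantiles

Let $(Y_i,D_i,X_i,V_i)$, $1\le i\le n$, be independent copies of $(Y,D,X,V)$, where

$$Y=D^T\theta_0+X^T\psi_0+U,\qquad E[V\{I(U\le0)-q\}]=0,\qquad 0<q<1.$$

The parameter of interest is $\theta_0$. The nuisance parameter $\psi_0$ lies in a set $\Psi\subset\mathbb R^p$, and $V$ has $p+d$ components, with $p,d\ge1$. In ordinary quantile regression $V=(D^T,X^T)^T$, and $d$ is the dimension of $\theta_0$. Other choices of $V$ give instrumental variable models.

Let $K$ be a kernel of order $r\ge2$, so that $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j<r$. Put $G(x)=\int_{-\infty}^xK$ and

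$$v_i=(D_i^T\theta+X_i^T\psi-Y_i)/h,\qquad g_i(\theta,\psi)=V_i\{G(v_i)-q\}.$$

The smoothed empirical log likelihood ratio and its profile are

$$l_h(\theta,\psi)=2\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^Tg_i(\theta,\psi)\},\qquad W(\theta)=\min_{\psi\in\Psi}l_h(\theta,\psi).$$

The supremum is over those $\lambda$ for which the logarithms are defined. Let $\hat\psi(\theta)$ be a minimiser.

Fix $\alpha\in(0,1)$ and define $c$ by $P(\chi^2_d\le c)=\alpha$. The uncorrected confidence region is $\{\theta:W(\theta)\le c\}$. We write $f_d$ for the $\chi_d^2$ density, and put $\tau=cf_d(c)/d$.

## 3. Wilks' theorem and coverage accuracy

The distribution of the data is fixed, and we use three conditions.

**(3.1)** $V$ and $X$ are bounded. Given $(V,X)$, the error $U$ has a uniformly bounded density $f(\cdot\mid V,X)$. On a fixed neighbourhood of zero, this density is uniformly bounded away from zero and has $r-1$ uniformly bounded derivatives.

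**(3.2)** $\Psi$ is compact, and $\psi_0$ is an interior point. It is the only zero in $\Psi$ of $E(V[I\{U\le X^T(\psi-\psi_0)\}-q])$. The matrix $E(VV^T)$ is nonsingular, and $J_0=E\{f(0\mid V,X)VX^T\}$ has rank $p$.

**(3.3)** $K$ is infinitely differentiable and vanishes outside $[-1,1]$. No polynomial in $G-q,K,K',\dots$ with zero constant term is identically one.

Condition (3.3) yields a form of Cramér's condition, even for discrete regressors. It holds for every kernel $K(v)=P(v)e(v)$ on $(-1,1)$, where $P$ is a polynomial and $e(v)=\exp\{-1/(1-v^2)\}$. Such kernels exist for every $r$.

To see that (3.3) holds, suppose that $G$ were algebraic over $\mathbb C(v,e)$. By Liouville's criterion for elementary integrals [Rosenlicht (1972)], $G$ would equal a constant plus a rational multiple of $e$. That would give $G(1)=G(-1)$, which is false. So $G-q$ and $e$ are algebraically independent over $\mathbb C(v)$. Every derivative of $K$ is a rational multiple of $e$, and (3.3) follows.

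Evaluating at $(\theta_0,\psi_0)$, define

$$\mu=Eg,\qquad \Sigma=E(gg^T),\qquad J=E(\partial g/\partial\psi^T),$$

$$H=(J^T\Sigma^{-1}J)^{-1},\qquad N=\Sigma^{-1}-\Sigma^{-1}JHJ^T\Sigma^{-1},$$

$$\nu=n\mu^TN\mu,\qquad \Delta=n^{-1}h^{-2}E\{K(-U/h)^2(V^TNV)(X^THX)\}.$$

Taylor expansion gives $\mu=O(h^r)$, so $\nu=O(nh^{2r})$. Let $\alpha(\nu)$ be the probability that a noncentral $\chi^2_d$ variable with noncentrality $\nu$ is at most $c$. For bounded $\nu$ we have $\alpha-\alpha(\nu)\asymp\nu$.

**THEOREM 3.1.** *Assume (3.1)–(3.3), that $nh^{2r}$ is bounded, and that $h\ge n^{-2/3+\delta}$ for some $\delta>0$. Then*

$$P\{W(\theta_0)\le c\}=\alpha(\nu)+\tau\Delta+O\{(nh)^{-2}+n^{-1}+h^r\}.$$

Wilks' theorem therefore holds in this range if $nh^{2r}\to0$. To see the effect of profiling, let $H_0$ and $N_0$ be the limits of $H$ and $N$. Then

$$nh\Delta\to\gamma=\Big(\int K^2\Big)E\{f(0\mid V,X)(V^TN_0V)(X^TH_0X)\}.$$

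The constant $\gamma$ is positive if, for example, $X$ contains an intercept. If in addition $nh^r$ is bounded, the coverage error is asymptotic to $\tau\gamma/(nh)$. Without nuisance parameters, the same bandwidths give error $O(n^{-1})$.

For a difference of two quantiles, take $D\in\{0,1\}$, $X=1$ and $V=(D,1)^T$. If the groups have probabilities $p_0,p_1$ and densities $a_0,a_1$ at their quantiles, then

$$\gamma=\Big(\int K^2\Big)\frac{a_0a_1(p_0a_0+p_1a_1)}{(p_0a_0^2+p_1a_1^2)^2}.$$

Our statements about necessity require the smoothing bias to have its full order:

$$\liminf\ \nu/(nh^{2r})>0.\tag{3.4}$$

This holds if $f^{(r-1)}(\cdot\mid V,X)$ is continuous at zero, $\int v^rK\ne0$, and $E\{Vf^{(r-1)}(0\mid V,X)\}$ lies outside the column space of $J_0$.

## 4. Bartlett correction

The term $\tau\Delta$ is what would result from multiplying a $\chi^2_d$ variable by $1-\Delta/d$. To estimate it, evaluate $v_i$ and $g_i$ at $(\theta,\hat\psi(\theta))$, and put

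$$\hat\Sigma=n^{-1}\sum g_ig_i^T,\qquad \hat J=(nh)^{-1}\sum K(v_i)V_iX_i^T.$$

Form $\hat H$ and $\hat N$ from these matrices, and define

$$\hat\Delta(\theta)=(nh)^{-2}\sum_{i=1}^nK(v_i)^2(V_i^T\hat NV_i)(X_i^T\hat HX_i).$$

Here and below, a correction is omitted if a required inverse does not exist.

**THEOREM 4.1.** *Under the conditions of Theorem 3.1,*

$$P[W(\theta_0)\{1+\hat\Delta(\theta_0)/d\}\le c]=\alpha(\nu)+O\{(nh)^{-2}+n^{-1}+h^r\}.$$

*Suppose also that $nh^2$ is bounded away from zero. Then the left-hand side is $\alpha+O(n^{-1})$ if $nh^r$ is bounded. Under (3.4), boundedness of $nh^r$ is also necessary.*

To go below $n^{-1}$ we use more sample moments. By a *moment statistic* we mean a known function of $n$ and of finitely many sample means of products of $g_i$ and its $\psi$-derivatives, all evaluated at $(\theta,\hat\psi(\theta))$. The statistics in the next two theorems are given by the recursion (5.8), which does not depend on the distribution of the data. First, a correction of scale alone is enough to pass $n^{-1}$.

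**THEOREM 4.2.** *Assume (3.1)–(3.3), that $nh^{2r}$ is bounded, and that $h\ge n^{-1/2+\delta}$ for some $\delta>0$. There is a moment statistic $\hat b$, not depending on $\alpha$, such that*

$$P[W(\theta_0)\le c\{1+n^{-1}\hat b(\theta_0)\}]=\alpha+O(n^{-2}h^{-3}+h^r+nh^{2r}).$$

*For $r\ge4$ and $h\asymp n^{-2/(r+3)}$, the error is $O(n^{-2r/(r+3)})=o(n^{-1})$.*

If the correction may depend on the level, only the smoothing bias limits accuracy.

**THEOREM 4.3.** *Assume the conditions of Theorem 4.2, and let $s>0$. There is a moment statistic $\hat c$, whose form depends only on $p,d,\alpha,s$ and $\delta$, such that $\hat c(\theta_0)\to c$ in probability and*

$$P\{W(\theta_0)\le\hat c(\theta_0)\}=\alpha(\nu)+O(n^{-s}+n^{1/2}h^{2r}).$$

*The coverage error is therefore $O(n^{-s})$ if $n^{s+1}h^{2r}$ is bounded. Under (3.4), this condition is also necessary.*

For $s=2$ the condition is that $n^3h^{2r}$ be bounded, as in Theorem 4.1 of Chen and Hall (1993). One may take $r=4$ and $h=n^{-3/8}$.

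The higher corrections become complicated, and Theorem 4.1 is the result intended for routine use. We do not prove that the lower limits on $h$ are necessary, and we have not studied performance in small samples.

## 5. Proofs

Fix $\theta=\theta_0$ and place the origin of $\psi$ at $\psi_0$. Put

$$\varepsilon=n^{-1/2},\qquad u=\psi/\varepsilon,\qquad \hat u=\hat\psi/\varepsilon,\qquad \mathcal B=\{u:|u|\le\log^2n\},\qquad z_0=n^{1/2}\mu.$$

Then $z_0=O(n^{1/2}h^r)$ is bounded.

**Coordinates.** A *monomial of type* $(a,b)$ is a formal product $\pi$ of $b\ge1$ factors. Each factor is a component of $g$ or of a $\psi$-derivative of $g$, and there are $a$ differentiations in all. Its *weight* is $a+b$. With $v=(X^T\psi-U)/h$, its value has the form

$$\pi(\psi)=h^{-a}\times(\text{a product of components of }V\text{ and }X)\times k_\pi(v),\tag{5.1}$$

where $k_\pi$ is a product of $b$ of the functions $G-q,K,K',\dots$. Define

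$$M_\pi(u)=\varepsilon^{a+b}\sum_i\pi_i(\varepsilon u),\qquad m_\pi(u)=EM_\pi(u).$$

A $u$-derivative of $M_\pi$ is a sum of such quantities of type $(a+1,b)$.

If $a\ge1$, then $k_\pi$ is supported in $[-1,1]$ and

$$E\{k_\pi(v)\mid V,X\}=h\int k_\pi(v)f(X^T\psi-hv\mid V,X)\,dv.$$

For $\psi$ near zero, this is $O(h)$ and has Lipschitz constant $O(h)$ in $\psi$. It is $O(h^2)$ if $\int k_\pi=0$. Hence, on $\mathcal B$,

$$m_\pi=\begin{cases}O(\varepsilon^{b-2}),&a=0,\\ O(\varepsilon^{a+b-2}h^{1-a}),&a\ge1,\\ O(\varepsilon^{a+b-2}h^{2-a}),&a\ge1\text{ and }\int k_\pi=0.\end{cases}\tag{5.2}$$

In particular, $Eg(\psi)$ and $E\{g(\psi)g(\psi)^T\}$ have uniformly Lipschitz first derivatives near zero.

Let $L$ be a large fixed integer. We collect the $M_\pi$ into a vector $M(u)$ in one of two ways.

- **Case I:** $h\ge n^{-2/3+\delta}$, and we use the types with $a\le2$ and $b\le L$.
- **Case II:** $h\ge n^{-1/2+\delta}$, and we use the types with $a,b\le L$.

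Write $M=(Z,y)$, where $Z=\varepsilon\sum g_i$ contains the coordinates of weight one. Those of weight two are $\dot Z=\partial Z/\partial u^T$ and $S=n^{-1}\sum g_ig_i^T$. The rest, including the second derivative $\ddot Z$, are called *higher coordinates*. Let $y_0$ be the point at which $\dot Z=J$, $S=\Sigma$ and all higher coordinates vanish.

By (5.1) and (5.2), in either case there is a $\beta\in(0,1/12)$ such that, uniformly on $\mathcal B$,

$$\begin{gathered}\varepsilon^{a+b}\pi=O(n^{-1/6}),\qquad nE(\varepsilon^{a+b}\pi)^2=O(n^{-4\beta})\quad\text{if }a+b\ge2,\\ EM(u)=(z_0+Ju,y_0)+O(n^{-2\beta}).\end{gathered}\tag{5.3}$$

The restriction in Case I comes from type $(2,1)$, for which the second quantity is $O(n^{-2}h^{-3})$.

The function $M$ has Lipschitz constant $O(n)$. Apply Bernstein's inequality on a grid of polynomial size. This shows that the event

$$\mathcal E=\Big\{\sup_{\mathcal B}|y(u)-y_0|\le n^{-\beta},\ \ \sup_{\varepsilon u\in\Psi}|Z(u)-EZ(u)|\le\log n\Big\}$$

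fails with probability smaller than every power of $n^{-1}$.

**LEMMA 5.1.** *Fix a finite set of monomials. There is a $c_1>0$ such that, for small $h$ and $|\psi|$, every real linear combination $\phi$ of their values at $\psi$ satisfies*

$$|Ee^{i\phi}|\le\exp\{-c_1\min(\operatorname{var}\phi,\,h)\}.$$

PROOF. By (5.1), $\phi=\phi(V,X,v)$ belongs to a finite-dimensional function space that does not depend on $h$ or $\psi$. Give this space the essential supremum norm for the product of the law of $(V,X)$ and Lebesgue measure.

If $\|\phi\|\le1/2$ and $\phi'$ is an independent copy, then

$$|Ee^{i\phi}|^2=E\cos(\phi-\phi')\le1-\tfrac23\operatorname{var}\phi.$$

For larger $\phi$, note that the conditional density of $v$ on $[-1,1]$ is at least a constant multiple of $h$. It therefore suffices to prove

$$\sup_{\|\phi\|\ge1/2}E\Big|\tfrac12\int_{-1}^1e^{i\phi(V,X,v)}dv\Big|<1.$$

Any sequence in this set has a subsequence $t_j\phi_j$ with $\|\phi_j\|=1$, $\phi_j\to\phi_*$ and $t_j\to t\in[1/2,\infty]$. With positive probability $\phi_*(V,X,\cdot)$ is not zero. By (3.3) it is then nonconstant on $(-1,1)$, so its derivative is bounded away from zero on some subinterval.

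If $t<\infty$, the limiting modulus is less than one for such $(V,X)$. If $t=\infty$, integration by parts shows that the subinterval contributes $o(1)$, so the upper limit of the modulus is again less than one. Fatou's lemma completes the proof. □

**The basic expansion.** The Taylor polynomial of degree $L$ of $2\sum\log(1+\varepsilon\lambda^Tg_i)$ in $\lambda$ is

$$2\lambda^TZ-\lambda^TS\lambda+\cdots.$$

Its coefficients are fixed multiples of coordinates of $M$. Let $\ell(M)$ be its local maximum near $\lambda=S^{-1}Z$. By the chain rule, the gradient and Hessian of $u\mapsto\ell\{M(u)\}$ are smooth functions $\ell_1(M)$ and $\ell_2(M)$.

Define the *reflection* by $M_\pi\mapsto(-1)^{a+b}M_\pi$. It preserves $\ell$ and $\ell_2$, and changes the sign of $\ell_1$.

Call a critical value $C(M,n^{-1})$ *admissible* if:

- it is affine in $Z$, and smooth in $(y,n^{-1})$ near $(y_0,0)$;
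- it is invariant under the reflection;
- it equals $c$ when $n^{-1}$ and the higher coordinates are set to zero.

For $y$ near $y_0$, define

$$\Gamma(z,y)=\int\delta_0(\ell_1)\,\det\ell_2\;I(\ell\le C)\,\varphi_\Sigma(Z-z)\,dZ.$$

Here $\delta_0$ is the Dirac function, $\varphi_\Sigma$ is the $N(0,\Sigma)$ density, and the integral is over a large fixed ball. We show below that $\Gamma$ is smooth, and that all its derivatives have Gaussian decay in $z$. It is invariant under the reflection.

Let $\partial_\pi$ denote differentiation of $\Gamma$ in the coordinate of $(z,y)$ indexed by $\pi$. For each $u$, define the constant-coefficient operators

$$\mathcal D=\sum_\pi\varepsilon^{a+b}\pi(\varepsilon u)\,\partial_\pi,\qquad Q=n(Ee^{\mathcal D}-1),$$

$$T=n\log(1+Q/n)-(z_0+Ju)^T\partial_z-y_0^T\partial_y-\tfrac12\partial_z^T\Sigma\,\partial_z.$$

The operator $\mathcal D$ is random and depends on one observation.

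**LEMMA 5.2.** *In either case, let $C$ be admissible and let $s>0$. If $L$ is large enough, and all power series are truncated at sufficiently high fixed orders, then*

$$P[W\le C\{M(\hat u),n^{-1}\}]=\int_{\mathcal B}(e^T\Gamma)(z_0+Ju,y_0)\,du+O(n^{-s}).\tag{5.4}$$

PROOF. Put $t=n^{-s-3}$ and $t'=n^2t$.

*Step 1: integration over the minimiser.* Work on $\mathcal E$. For $u\in\mathcal B$ and $|\lambda|\le\log^3n$, the Taylor polynomial differs from $2\lambda^TZ-\lambda^T\Sigma\lambda$ by $o(1)$, together with two derivatives. For large $L$ it differs from the exact concave objective by at most $t^2$. Both maxima are interior, so $|l_h-\ell|\le t^2$ on $\mathcal B$. Also $\ell_2=2J^T\Sigma^{-1}J+o(1)$ there, so $\ell\{M(u)\}$ is strongly convex.

In the definition of $l_h$, take $\lambda$ to be a small fixed multiple of $n^{-1}\sum g_i$. This gives $l_h\ge c_2|Z|^2$ throughout $\Psi$, for some $c_2>0$. By (3.1) and (3.2), $|Z(u)|\ge c_3|u|-O(\log n)$ for some $c_3>0$. Since $l_h=O(\log^2n)$ at $u=0$, we obtain $\hat u=O(\log n)$. Strong convexity now puts $\hat u$ within $O(t)$ of the unique zero of $\ell_1\{M(u)\}$.

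Let $\kappa$ be a smooth probability density on the unit ball of $\mathbb R^p$, and put $\kappa_t(x)=t^{-p}\kappa(x/t)$. A change of variables gives

$$\int_{\mathcal B}\kappa_t(\ell_1)\det\ell_2\,du=1.$$

On the support of the integrand, $\ell-C$ differs from $W-C\{M(\hat u),n^{-1}\}$ by $o(t')$.

Let $I_+$ be a smooth step at scale $t'$, decreasing from one to zero on $[t',2t']$. Put $I_-(x)=I_+(x+3t')$ and

$$\Phi_\pm(M)=\chi(M)\,\kappa_t(\ell_1)\det\ell_2\;I_\pm(\ell-C).$$

Here $\chi$ is a smooth cutoff, equal to one when $Z$ is in a large fixed ball and $y$ is in a small fixed neighbourhood of $y_0$. On $\mathcal E$, the indicator of the event in (5.4) lies between the two integrals $\int_{\mathcal B}\Phi_\pm\{M(u)\}\,du$. These are always bounded by a power of $n$, so the complement of $\mathcal E$ may be ignored. It remains to expand $E\Phi_\pm\{M(u)\}$.

*Step 2: smoothness in $y$.* Let $Z_1\in\mathbb R^d$ be the coordinates of $\Sigma^{-1/2}Z$ orthogonal to the columns of $\Sigma^{-1/2}J$. At $y=y_0$, the pair $(Z_1,\ell_1)$ is a linear coordinate system for $Z$, and $\ell=|Z_1|^2$ when $\ell_1=0$. The pair remains a smooth coordinate system for nearby $y$.

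For small $x$ and $x'$, the set $\{\ell_1=x,\ \ell-C\le x'\}$ is a small deformation of the ball $|Z_1|^2\le c$. Its radial function is smooth in $(x,x',y)$. For smooth $F$, the integral $\int\Phi_\pm(Z,y)F(Z)\,dZ$ is an average of smoothly weighted integrals over these sets, with $|x|\le t$ and $|x'|\le2t'$.

Its $j$th derivatives in $y$ are therefore $O(\|F\|_{C^j})$, uniformly in $n$. Setting $x=0$ and $x'=0$ changes them by $O(t'\|F\|_{C^{j+1}})$. Taking $F$ Gaussian proves the stated properties of $\Gamma$. Taking $F=e^{-i\xi^TZ}$ and integrating by parts in $y$ gives, for every $j$,

$$\hat\Phi_\pm(\xi,\omega)=O\{(1+|\xi|)^j(1+|\omega|)^{-j}\}.\tag{5.5}$$

*Step 3: Fourier inversion.* Write $E\Phi_\pm(M)$ as the integral of $\hat\Phi_\pm$ against $E\exp(i\xi^TZ+i\omega^Ty)$. The $j$th derivatives of $\Phi_\pm$ are $O(t^{-p-j})$, so frequencies beyond $t^{-2}$ are negligible.

Fix a small $\beta'\in(0,\beta)$. By (5.5), frequencies with $|\omega|>n^{\beta'}(1+|\xi|)$ are also negligible. Consider the remaining frequencies with $|\xi|>\log n$. By (5.3), the variance of $\xi^TZ+\omega^Ty$ is at least a constant multiple of $|\xi|^2$. Lemma 5.1 then makes the characteristic function smaller than every power of $n^{-1}$.

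We are left with $|\xi|\le\log n$ and $|\omega|\le n^{2\beta'}$. There the characteristic function equals

$$\exp\{i\xi^T(z_0+Ju)+i\omega^Ty_0-\tfrac12\xi^T\Sigma\xi\}\,\exp\{T(i\xi,i\omega)\}.$$

By (5.3), for small enough $\beta'$ we have $\mathcal D(i\xi,i\omega)=O(n^{-1/7})$ and $T(i\xi,i\omega)=O(n^{-\beta})$. Each series may therefore be truncated with an error of any prescribed polynomial order.

By (5.5), the resulting integrals can be extended to all frequencies. Inverting the transform, and using Step 2 to set $x=0$ and $x'=0$, gives (5.4). □

We shall use the following consequence of the reflection. If a monomial in $u$ has degree $l$, its product with $(\partial_{\pi_1}\cdots\partial_{\pi_j}\Gamma)(Ju,y_0)$ integrates to zero whenever $l$ plus the total weight of $\pi_1,\dots,\pi_j$ is odd.

**PROOF OF THEOREMS 3.1 AND 4.1.** Use Case I, with $C=c$ or $C=c/(1+\hat\Delta/d)$. Both are admissible, because $\hat\Delta$ is linear in the coordinates formed from two first derivatives of $g$, with coefficients smooth in $(\dot Z,S)$.

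Write $\mathcal D=\mathcal D_1+\mathcal D_2$, where $\mathcal D_2$ collects the monomials with a twice-differentiated factor. The corresponding coordinates do not enter $\ell$, $\ell_1$ or $C$. They enter $\ell_2$ linearly. Moreover,

$$\frac{\partial^2g}{\partial\psi_j\partial\psi_l}=h^{-2}K'(v)\,V\,X^{(j)}X^{(l)},$$

where $X^{(j)}$ is the $j$th component of $X$. So moving $y$ in the direction $\mathcal D_2$ adds a scalar multiple of $XX^T$ to $\ell_2$. A determinant is affine in any direction of rank one. Hence, for every value of the observation,

$$\mathcal D_2^2\,\Gamma=0\quad\text{near }y_0.\tag{5.6}$$

All the operators commute. We may therefore replace $e^{\mathcal D}$ by $e^{\mathcal D_1}(1+\mathcal D_2)$ in $Q$.

Each coefficient of $Q$ is now a fixed multiple of some $m_\pi(u)$, where $\pi$ has at most one twice-differentiated factor and no higher derivatives. Thus $a\le b+1$. Put $\zeta=(nh)^{-1}$. By (5.2),

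$$m_\pi=O(\zeta^{a-1}\varepsilon^{b-a})\quad(1\le a\le b),\qquad m_\pi=O(\zeta^{b-1}\varepsilon)\quad(a=b+1).$$

The second bound holds because $k_\pi=K'K^{b-1}$ then has integral zero.

For the rest of this proof, bounds on operators refer to their coefficients and allow a fixed power of $1+|u|$. Such powers are harmless, by the Gaussian decay of $\Gamma$. The only types whose contribution may exceed $O(\zeta^2+\varepsilon^2)$ are

$$(0,1),\ (1,1),\ (2,1),\qquad (0,2),\ (0,3),\ (1,2),\qquad (2,2).$$

Also $n\log(1+Q/n)=Q+O(\varepsilon^2)$. The Lipschitz bounds accompanying (5.2) now give

$$T=T_0+T_1+T_2+O(\zeta^2+\varepsilon^2),$$

with the following three parts.

- $T_0=O(\varepsilon)$ differentiates $(z,\dot Z,\ddot Z)$ in the direction $(\varrho,\dot\varrho,\ddot\varrho)$, where $\varrho(u)=EZ(u)-z_0-Ju$.
- $T_1=O(\varepsilon)$ contains types $(0,3)$ and $(1,2)$ evaluated at $u=0$, and the part of type $(0,2)$ that is linear in $u$.
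- $T_2=O(\zeta)$ contains type $(2,2)$ evaluated at $u=0$.

It follows that $e^T=1+T_0+T_1+T_2+O(\zeta^2+\varepsilon^2)$.

In the contributions of $T_0,T_1,T_2$ to (5.4) we may replace $z_0$ by zero. The cost is

$$O\{|z_0|(\varepsilon+\zeta)\}=O(h^r+\varepsilon h^{r-1})=O(h^r+\varepsilon^2).$$

The contribution of $T_1$ then vanishes by reflection. The Appendix shows that the term $1$ contributes $\alpha(\nu)$ and that $T_0$ contributes a negligible amount. It also shows that, up to $O(\varepsilon^2)$, $T_2$ contributes $\tau\Delta$ when $C=c$, and zero for the corrected critical value. This proves both expansions.

Finally, let $nh^2$ be bounded away from zero. If $nh^r$ is bounded, every error term in Theorem 4.1, including $\nu$, is $O(n^{-1})$. If $nh^r\to\infty$ along a subsequence and (3.4) holds, then $\nu$ dominates both $h^r$ and $n^{-1}$ along it. □

**PROOF OF THEOREM 4.3.** Use Case II, and put $\eta=n^{1/2}h\ge n^\delta$.

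We first move the origin of $\psi$ by $O(h^r)$ so that $J^T\Sigma^{-1}\mu=0$ at the new origin. To see that this is possible, write $J(\psi)$ and $\Sigma(\psi)$ for the matrices evaluated at $\psi$. For $\psi=O(h^r)$,

$$\psi-HJ(\psi)^T\Sigma(\psi)^{-1}Eg(\psi)=-HJ^T\Sigma^{-1}\mu+O(h^{2r}),$$

so Brouwer's theorem supplies a fixed point of the left-hand side. The move does not affect the lemmas. Since $NJ=0$, it changes $\nu$ by $O(nh^{3r})=O(n^{1/2}h^{2r})$.

For a monomial of weight $w\ge3$, assign *degree* $w-2$ to both $M_\pi$ and $m_\pi(0)$. Assign degree two to $n^{-1}$, and degree zero to $z_0$, $J$ and $\Sigma$. By (5.2), using its last line when $b=1$,

$$m_\pi(u)=O(h\eta^{-(w-2)})\qquad(w\ge3).$$

Thus any product of the $m_\pi(0)$ and $n^{-1}$ with degree $j\ge1$ is $O(h\eta^{-j})$.

Expand the coefficients of $T$ in powers of $u$, and expand $\Gamma$ in powers of $n^{-1}$. The last bound controls the Taylor remainders. Suppose a term of $T$ has degree $l$ in $u$, and derivatives of total weight $w$. Its coefficient then has degree $w+l-2$, plus one for each factor $z_0$. This degree is at least one, because the terms of degree zero were subtracted in defining $T$. Only finitely many terms have a given degree.

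For any $m$, Lemma 5.2 therefore gives

$$P(W\le C)=\alpha(\nu)+\sum_{j=1}^mP_j(z_0)+O(h\eta^{-m-1}).\tag{5.7}$$

Here $P_j$ is a homogeneous polynomial of degree $j$ in $n^{-1}$ and the higher $m_\pi(0)$. Its coefficients are smooth functions of $(z_0,J,\Sigma)$, determined by $C$, $p$ and $d$ alone. They do not depend on $L$ once $L$ is large. By reflection, $P_j(-z_0)=(-1)^jP_j(z_0)$.

We claim that adding to $C$ a term $C_j$ of degree $j$ leaves $P_1,\dots,P_{j-1}$ unchanged, and changes $P_j$ in a simple way. Expand the resulting change in $\Gamma$ in powers of $n^{-1}$ and the higher coordinates. Its lowest term has degree $j$, and is obtained by replacing $I(\ell\le C)$ with $C_j\,\delta_0(\ell-c)$.

Now count coefficients and coordinates together. A derivative of weight $w\ge3$ lowers degree by $w-2$, and other derivatives do not lower it. By the count above, every term of $T$ strictly raises total degree, except for the terms $m_\pi(0)\partial_\pi$ with $\pi$ of weight at least three. These preserve degree. Their exponential substitutes $m_\pi(0)$ for each higher coordinate $M_\pi$.

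The lower terms of (5.7) are therefore unchanged, and $P_j$ changes by

$$E[\delta_0(Z_*^T\Sigma^{-1}Z_*-c)\,C_j\{Z_*,Ey(0),n^{-1}\}].$$

Here $Z_*=\Sigma NZ$ with $Z\sim N(z_0,\Sigma)$. Our choice of origin gives $EZ_*=z_0$. If $C_j$ does not involve $Z$, the change at $z_0=0$ is $f_d(c)C_j$. If $C_j=B^TZ$, its linear part in $z_0$ is $\tau B^Tz_0$.

Starting from $C=c$, we accordingly add in turn

$$C_j=\begin{cases}-P_j(0)/f_d(c),&j\text{ even},\\[2pt] -\nabla P_j(0)^TZ/\tau,&j\text{ odd}.\end{cases}\tag{5.8}$$

In this formula $P_j$ is computed for $c+C_1+\dots+C_{j-1}$, and $(J,\Sigma,m_\pi(0))$ is then replaced by $(\dot Z,S,M_\pi)$. Each partial sum is admissible.

After $m$ steps, each $P_j$ with $j\le m$ vanishes at $z_0=0$, together with its gradient. Their sum is thus $O(|z_0|^2h/\eta)=O(n^{1/2}h^{2r})$. Choose $m$ with $(m+1)\delta\ge s$, and let $\hat c$ be $c+C_1+\dots+C_m$ evaluated at $M(\hat u)$. On $\mathcal E$ we have $\hat c\to c$. The expansion in the theorem follows from (5.7), and the remaining assertions follow from $\alpha-\alpha(\nu)\asymp\nu$. □

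**PROOF OF THEOREM 4.2.** Compute $P_2$ for $C=c$, and add only the term $-P_2(0)/f_d(c)$, evaluated at the sample coordinates. Apply (5.7) with $m=3$. The odd terms are $O(|z_0|h/\eta)=O(h^r)$. The term of degree two and $\alpha(\nu)-\alpha$ are $O(nh^{2r})$. The remainder is $O(h\eta^{-4})=O(n^{-2}h^{-3})$.

It remains to show that $P_2(0)/\{cf_d(c)\}$ does not depend on $c$. We use the following result of DiCiccio, Hall and Romano (1991). Consider independent copies of a bounded random vector with a density, and a smooth $\mathbb R^d$-valued function of its mean whose derivative has full rank. The empirical log likelihood ratio for this function, at its true value, has distribution function

$$P(\chi_d^2\le c)-n^{-1}b\,cf_d(c)+o(n^{-1}),$$

where $b$ does not depend on $c$.

Fix $J$ and $\Sigma$. Let $g(\psi)$ be a cubic polynomial whose random coefficient vector is bounded and has a density, with $Eg(0)=0$ and with the given $J$ and $\Sigma$. The hypothesis that $Eg(\psi)=0$ for some $\psi$ near zero imposes $d$ smooth constraints of full rank on the mean coefficient vector. So the quoted expansion applies to $W$.

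The proof of (5.7) also applies to this auxiliary model, with $h=1$ and $z_0=0$. Lemma 5.1 becomes the ordinary Cramér condition for a vector of distinct nonconstant monomials in an absolutely continuous random vector. Comparing the two expansions gives $nP_2(0)=-b\,cf_d(c)$.

Finally, perturb the density of the coefficients by small polynomials on a ball where it is bounded below. Distinct monomials are linearly independent, so the moments of weights three and four fill an open set while those of lower weight stay fixed. Since $nP_2(0)$ is a polynomial in these moments, the required identity holds for all their values. □

## APPENDIX

**Calculation of the leading terms.** Nonsingular linear changes of $V$ and $\psi$ leave $W$, $\nu$, $\Delta$ and $\hat\Delta$ unchanged. We may therefore take $\Sigma=I$ and $J=(0,I_p)^T$. Split vectors into their first $d$ and last $p$ components, as in $Z=(Z_1,Z_2)$. Define

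$$\Omega[F]=n^{-1}h^{-2}E\{K(-U/h)^2F(V,X)\},$$

so that $\Delta=\Omega[\,|V_1|^2|X|^2\,]$. Here $V_1$ denotes the first $d$ components of $V$. Gaussian tails outside $\mathcal B$ are negligible throughout.

If $S=I$ and the only nonzero higher coordinate is $\ddot Z$, then

$$\Gamma=\int\delta_0(\dot Z^TZ)\det\Big(\dot Z^T\dot Z+\sum_jZ^{(j)}\ddot Z^{(j)}\Big)I(|Z|^2\le c)\,\varphi_I(Z-z)\,dZ.\tag{A.1}$$

At $y_0$, this is $\alpha(\nu)$ times the standard $p$-variate normal density $\varphi$ at $u+(z_0)_2$. Its integral over $u$ is $\alpha(\nu)$. From now on $z_0=0$.

*The operator $T_0$.* Its contribution is linear in $\varrho=(\varrho_1,\varrho_2)$. Changing the signs of the first $d$ components shows that $\varrho_1$ contributes nothing. For a displacement $t(0,\varrho_2)$, formula (A.1) becomes

$$\alpha\,\varphi(u+t\varrho_2)\det(I+t\dot\varrho_2).$$

The derivative at $t=0$ is $\alpha\operatorname{div}(\varphi\varrho_2)$. Its integral is a negligible boundary term.

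*The operator $T_2$.* The function $K'(G-q)+K^2$ has integral zero. Hence $K'(G-q)$ may be replaced by $-K^2$ in the coefficients of $T_2$, with error $O(\varepsilon^2)$. This gives

$$T_2=\Omega[\tfrac12\partial_1^2-\partial_0\partial_2+\partial_3]+O(\varepsilon^2).$$

Here $\partial_0$, $\partial_1$ and $\partial_2$ differentiate $z$, $\dot Z$ and $\ddot Z$ in the directions $V$, $VX^T$ and $V\otimes XX^T$, respectively. The operator $\partial_3$ acts on coordinates of type $(2,2)$. It moves those with two first derivatives along $VV^T\otimes XX^T$, and those with one second derivative along its negative.

For $\partial_1^2$, let $\dot Z$ have blocks $E_1$ and $I+E_2$, and put $R=E_1(I+E_2)^{-1}$. The Dirac function sets $Z_2=-R^TZ_1$. With $Z_1$ standard normal, the integral of (A.1) over $u$ is

$$\det(I+E_2)\det(I+R^TR)\,P(|Z_1|^2+|R^TZ_1|^2\le c).$$

When $E_1=tV_1X^T$ and $E_2=tV_2X^T$, the first determinant is affine in $t$. The coefficient of $t^2$ in the product is thus $(\alpha-\tau)|V_1|^2|X|^2$. So $\Omega[\frac12\partial_1^2]$ contributes

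$$(\alpha-\tau)\Delta.\tag{A.2}$$

Next, $\partial_0\partial_2$ inserts the factor $|X|^2(V^TZ)\,V^T(Z-Ju)$ in (A.1) at $y_0$. There $Z_2=0$, and the term linear in $u$ integrates to zero. By spherical symmetry and the identity $E\{\chi_d^2I(\chi_d^2\le c)\}=d(\alpha-2\tau)$, the operator $-\Omega[\partial_0\partial_2]$ contributes

$$-(\alpha-2\tau)\Delta.\tag{A.3}$$

Lastly, coordinates of type $(2,2)$ do not enter $\ell$ or $\ell_1$. They enter $\ell_2$ only through the second derivatives of $S$. By the product rule, $\partial_3$ leaves those derivatives unchanged, so it acts only through $C$. It contributes zero when $C=c$. When $C=c/(1+\hat\Delta/d)$, we have $\Omega[\partial_3\hat\Delta]=\Delta$, and the contribution is $-\tau\Delta$.

The sum of (A.2) and (A.3) is $\tau\Delta$. This is the profiling term of Theorem 3.1, and the correction in Theorem 4.1 cancels it.
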